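\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Audit}{\mathcal{U}}
\newcommand{\Domain}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mar}{\Omega_{W\mid\Audit}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Why Is Safe Forgetting Costly to Certify?\\
A Short Proof of the $\Omega^{-(k+2)}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting a recurrent state is safe when the predictions that are preserved keep distant states apart. Zhang and Xu proved that certifying such a separation margin $\Omega$ in predictive dimension $k$ costs $\Omega^{-(k+2)}$ observations, up to logarithms. The substantial half of this result is the minimax lower bound against adaptive algorithms. Its proof combines a packing, a pigeonhole argument on expected query counts, the adaptive chain rule for relative entropy, and the inequalities of Pinsker and Le Cam.

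We prove the same bound with none of these tools. The observation is that a bump of either sign destroys the margin. A random sign can therefore be used, as in lower bounds for quantum learning, to compare probabilities separately on each string of answers. Once the answers are fixed, so are the queries, and adaptivity plays no role. What remains is the identity $(1+z)(1-z)=1-z^2$ and one use of Jensen's inequality. The proof has explicit constants and covers randomized algorithms and expected budgets.
\end{abstract}

\section{Introduction}

A recurrent model can be denoised by changing its hidden state while holding a few predictions fixed. This is harmless only if those predictions distinguish the states that matter. Two distant states with identical predictions form an \emph{alias}, and a safety audit has to exclude every alias using noisy observations. The question is how many observations this takes.

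Describing a state by its predictions goes back to predictive-state representations \cite{lss}. Zhang and Xu \cite{zx} built an audit framework on this idea. Their main quantitative result is that the cost of certifying a margin $\Omega$ has exponent exactly $k+2$ \cite[Theorems 10 and 11]{zx}. Sufficiency follows directly from Hoeffding's inequality. The work lies in necessity, because the auditor may steer its queries toward suspicious regions. They handle this by tracking the information collected in each of many disjoint balls.

This paper shows that no such accounting is needed. It contains:
\begin{itemize}
\item a hard instance made of one tent with a random center and a random sign (Proposition~\ref{prop:alias});
\item an elementary proof of the full minimax lower bound, which is the simplification claimed here (Theorem~\ref{thm:lower}); and
\item from the same inequality, the cost up to constant factors when high confidence is required (Corollary~\ref{cor:conf}).
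\end{itemize}
The linear baseline and the tent come from \cite{zx}. The convexity argument over signs is adapted from Chen, Cotler, Huang and Li \cite{cchl}. To keep the two-sided result self-contained, we also prove the upper bound, by the argument of \cite{zx}. Their results on the predictive quotient, whose proofs take a few lines each, are neither used nor revisited.

\section{The Geometry of a Hidden Alias}\label{sec:geometry}

All norms are $\ell_\infty$ norms and all logarithms are natural. The margin of a prediction map $F:[0,1]^k\to[0,1]^k$ at scale $\delta$ is
\[
 \Omega_F(\delta)=\inf_{\norm{s-s'}\ge\delta}\norm{F(s)-F(s')}.
\]
Fix $L>0$ and $0<\Omega\le\min\{1,L\}/16$. Draw a center $t\in[\frac14,\frac34]^k$ and a sign $\sigma\in\{-1,1\}$, uniformly and independently. With $\one=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$, put
\[
 \Phi(s)=\tfrac12\one+8\Omega\,(s-\tfrac12\one),\qquad
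 b(s)=\max\{0,\;2\Omega-\tfrac L2\norm{s-t}\},\qquad
 \Psi=\Phi+\sigma b\,e_1 .
\]
The baseline $\Phi$ takes values in $[\frac14,\frac34]^k$ and multiplies all distances by $8\Omega\le L/2$. In particular, $\Omega_\Phi(1/4)=2\Omega$.

\begin{proposition}[Either sign creates an alias]\label{prop:alias}
For every $t$ and $\sigma$, the map $\Psi$ is $L$-Lipschitz, takes values in $[0,1]^k$, and has $\Omega_\Psi(1/4)=0$. For every fixed $s$, we have $\Pr(b(s)\ne0)\le(16\Omega/L)^k$.
\end{proposition}

\begin{proof}
The tent is $L/2$-Lipschitz with height $2\Omega\le1/8$, which gives the first two claims. The point $t'=t+\sigma e_1/4$ lies in $[0,1]^k$, and $b(t')=0$ because $2\Omega\le L/8$. Hence
\[
 \Psi(t')=\Phi(t)+2\sigma\Omega e_1=\Psi(t).
\]
Finally, $b(s)\ne0$ confines $t$ to a cube of side $8\Omega/L$, while $t$ is uniform on a cube of side $1/2$.
\end{proof}

\section{Certification from Finite Rollouts}

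\subsection{Audited Margins and the Upper Bound}

We recall the setting of \cite{zx}. An audit bank $\Audit$ consists of $M$ probes, and probe $u$ has mean outcome $\phi_u(s)$ at a state $s$ in a domain $\Domain$. For $V\subseteq\Audit$, let $d_V(s,s')=\max_{u\in V}|\phi_u(s)-\phi_u(s')|$. A deployment bank $W\subseteq\Audit$ has margin
\[
 \Mar(\delta)=\inf\{d_W(s,s'):s,s'\in\Domain,\ d_\Audit(s,s')\ge\delta\}.
\]
Empty infima and minima equal $+\infty$.

\begin{assumption}[Generative access]\label{ass:access}
An $\eta$-net $s_1,\dots,s_N\in\Domain$ for $d_\Audit$ is fixed before sampling. For each anchor $s_i$ and probe $u$, the auditor receives $R$ independent outcomes in $[0,1]$ with mean $\phi_u(s_i)$.
\end{assumption}

Write $\widehat d_V(i,j)$ for the distances between anchors computed from sample means. Given $\delta>0$ and $\alpha\in(0,1)$, set $e_R=\sqrt{\log(2NM/\alpha)/(2R)}$ and
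\[
 \underline\Omega=\min\{\widehat d_W(i,j):\widehat d_\Audit(i,j)\ge\delta-2\eta-2e_R\}-2\eta-2e_R .
\]

\begin{theorem}[Upper bound; Theorems 8 and 10 of \cite{zx}]\label{thm:upper}
Under Assumption~\ref{ass:access}, the following hold together with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] $\underline\Omega\le\Mar(\delta)$.
\item[(b)] If $\Mar(\delta/2)\ge\Omega>0$, $\eta\le q/8$ and $e_R\le q/16$, where $q=\min\{\delta,\Omega\}$, then $\underline\Omega\ge\Omega/2$.
\end{enumerate}
When $\Domain$ has $\eta$-nets of size at most $C\eta^{-k}$, the conditions on $\eta$ and $e_R$ can be met with $\widetilde O(CMq^{-(k+2)})$ outcomes.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. For $\Omega\le\delta$, the exponent of $1/\Omega$ is $k+2$. We now show that it cannot be lowered.

\subsection{The Minimax Lower Bound}

An algorithm accesses an unknown map $F$ through queries $(s,\ell)\in[0,1]^k\times\{1,\dots,k\}$, each answered by a fresh bit with mean $F_\ell(s)$. Its queries, its stopping time and its verdict may depend on earlier answers and on a private random seed. Let $T$ be the number of queries, and let $A$ be the event that it stops and accepts, that is, declares $H_0$ below. We write $P_F$ and $\E_F$ for a run on $F$. A plain $\E$ averages over $(t,\sigma)$ only.

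\begin{theorem}[Lower bound; Theorem 11 of \cite{zx}, with explicit constants]\label{thm:lower}
Let $k\ge1$, $L>0$ and $0<\Omega\le\min\{1,L\}/16$. Suppose an algorithm tests
\[
 H_0:\ \Omega_F(1/4)\ge2\Omega\qquad\text{against}\qquad H_1:\ \Omega_F(1/4)=0
\]
and is correct with probability at least $2/3$ on every $L$-Lipschitz $F:[0,1]^k\to[0,1]^k$ in either class. Then
\[
 \E_\Phi T\ \ge\ \frac{L^k\,\Omega^{-(k+2)}}{192\cdot16^k}.
\]
In particular, its worst-case budget is at least this large.
\end{theorem}

\begin{proof}
Let $\lambda=64\Omega^2(16\Omega/L)^k$.

\emph{One answer.} Fix a query $(s,\ell)$ and an answer to it. This answer has some probability $p\ge1/4$ under $\Phi$. Under $\Psi$ it has probability $p(1+\sigma z)$, where $z\in\{0,\pm b(s)/p\}$ does not depend on $\sigma$. We have $|z|\le8\Omega\le1/2$, so Proposition~\ref{prop:alias} gives $\E z^2\le\lambda$. Averaging over the sign, and using $\log(1-x)\ge-2x$ for $0\le x\le1/2$,
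\begin{equation}\label{eq:one}
 \E\log(1+\sigma z)=\tfrac12\,\E\log(1-z^2)\ge-\E z^2\ge-\lambda .
\end{equation}

\emph{One run.} Fix the seed and a string $y$ of $n$ answers after which the algorithm stops and accepts. The seed and $y$ determine all $n$ queries, whatever the unknown map is. The probability of receiving $y$ is the product of the probabilities of its $n$ answers, and \eqref{eq:one} applies to each factor. By convexity of the exponential,
\begin{equation}\label{eq:run}
 \E P_\Psi(y)=P_\Phi(y)\;\E\exp\sum_{i=1}^n\log(1+\sigma z_i)\ \ge\ P_\Phi(y)\,e^{-\lambda n}.
\end{equation}
Summing over these strings and averaging over the seed gives, for any algorithm,
\begin{equation}\label{eq:key}
 \E P_\Psi(A)\ \ge\ \E_\Phi\bigl[1_A\,e^{-\lambda T}\bigr].
\end{equation}
Every $\Psi$ satisfies $H_1$, so the left side is at most $1/3$. Since $\Phi$ satisfies $H_0$ and $e^{-x}\ge1-x$, the right side is at least $2/3-\lambda\E_\Phi T$. Thus $\E_\Phi T\ge1/(3\lambda)$.
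\end{proof}

The admissible range contains the range $\Omega\le\min\{L/32,1/24\}$ used in \cite{zx}. Both parts of the exponent are visible in \eqref{eq:one}. The random center contributes $\Omega^k$, the chance of touching the tent. The random sign cancels the term linear in the tent's height and leaves $\Omega^2$. With a fixed sign, the same calculation would give only the exponent $k+1$.

\subsection{The Cost of High Confidence}

Inequality \eqref{eq:key} also captures the dependence on the failure probability. Consider audits on $\Domain=[0,1]^k$ with Bernoulli probes. The bank $W$ has $k$ probes, whose mean vector is an unknown $1$-Lipschitz map $F$. The bank $\Audit$ adds $k$ probes whose means are the coordinates of the state. Then $d_\Audit(s,s')=\norm{s-s'}$ and $\Mar=\Omega_F$, so both theorems apply to the same problem.

\begin{corollary}[Matching bounds]\label{cor:conf}
Let $0<\alpha\le\Omega\le1/16$. On every such audit, require a procedure to output, with probability at least $1-\alpha$, a number that is at most $\Omega_F(1/4)$ and is also at least $\Omega/2$ if $\Omega_F(1/8)\ge\Omega$. The least worst-case budget that allows this is $\Theta\bigl(\Omega^{-(k+2)}\log(1/\alpha)\bigr)$, with constants depending only on $k$.
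\end{corollary}

The deduction is in Appendix~\ref{app:conf}.

\section{Discussion and Related Work}

The only earlier proof of Theorem~\ref{thm:lower} that we know is that of Zhang and Xu \cite{zx}. It follows the relative-entropy method for bandit lower bounds \cite{acfs,ksu}. Table~\ref{tab:compare} shows what becomes of each step.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the lower bound.}\label{tab:compare}
\medskip
\begin{tabular}{ll}
\toprule
Proof in \cite{zx} & Proof above\\
\midrule
Linear baseline and a downward tent & Same baseline, tent with a random sign\\
Packing of disjoint balls in a strip & One uniform center\\
Expected query counts and a least-visited ball & Not needed\\
Quadratic bound on Bernoulli relative entropy & $\log(1-z^2)\ge-2z^2$\\
Chain rule for adaptive transcripts & Jensen's inequality on a fixed string\\
Pinsker's inequality & Not needed\\
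Le Cam's two-point inequality & Summation over accepting strings\\
\bottomrule
\end{tabular}
\end{table}

The original proof could be abbreviated by quoting a general change-of-measure inequality such as \cite[Lemma 1]{kcg}, but this only moves the treatment of adaptivity into the citation. The saving here comes from changing what is averaged. Relative entropy fixes an alternative and averages a log-likelihood ratio over the answers, which brings in the law of the adaptive queries. Inequality \eqref{eq:run} fixes the answers and averages over the alternative, so the queries are constants.

This way of averaging is not new. Chen, Cotler, Huang and Li \cite[Section 2.2 and Theorem 5.5]{cchl} use signed perturbations and convexity to bound the likelihood ratio from below at every leaf of a quantum learning tree. They trace an implicit form of the argument to Bubeck, Chen and Li \cite{bcl}. Random signs are standard in testing lower bounds \cite{paninski}, and comparing one transcript at a time is the basis of Patarin's H-coefficient technique in cryptography \cite{patarin}. For certified Lipschitz optimization, Zhao \cite{zhao} replaces packings by a continuous prior on the location of the alternative, and uses relative entropy to obtain noisy lower bounds with a logarithmic confidence factor. No result of these papers is used above. Our contribution is to notice that separation testing has the required symmetry, since raising a prediction aliases a state with a point on one side and lowering it aliases the state with a point on the other, and to derive the short proof from it.

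Like the bound in \cite{zx}, ours settles the exponent of $\Omega$. It does not show that the factor $M$ in Theorem~\ref{thm:upper} is necessary.

\section{Conclusion}

The minimax lower bound for certifying predictive separation follows from one pointwise inequality. Hiding an alias at a random place, with a random sign, multiplies the probability of any run of length $n$ by at least $e^{-\lambda n}$, where $\lambda$ is of order $\Omega^{k+2}/L^k$. An audit that quickly accepts the safe map must therefore often accept an unsafe one.

\section*{Impact Statement}

This is a theoretical paper. It makes a known limit on sampling-based safety certificates easier to verify and proposes no new system.

\appendix
\section{Remaining Proofs}

Neither proof below is needed for Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Hoeffding's inequality \cite{hoeffding} states that an average of $R$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2R\varepsilon^2)$. So, with probability at least $1-\alpha$, all $NM$ sample means are accurate to $e_R$. On this event, all empirical distances are accurate to $2e_R$.

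For (a), take $s,s'$ with $d_\Audit(s,s')\ge\delta$. Since $d_W\le d_\Audit$, replacing them by their nearest anchors $s_i,s_j$ changes either distance by at most $2\eta$. The pair $(i,j)$ therefore enters the minimum defining $\underline\Omega$, and
\[
 \underline\Omega\le\widehat d_W(i,j)-2\eta-2e_R\le d_W(s,s').
\]

For (b), note that $2\eta+4e_R\le q/2$. Any pair entering the minimum has $d_\Audit(s_i,s_j)\ge\delta-2\eta-4e_R\ge\delta/2$, and hence $d_W(s_i,s_j)\ge\Omega$. It follows that $\underline\Omega\ge\Omega-2\eta-4e_R\ge\Omega/2$.

For the budget $NMR$, take $\eta=q/8$, $N\le C(8/q)^k$ and $R=\lceil128q^{-2}\log(2NM/\alpha)\rceil$. \qed

\subsection{Proof of Corollary~\ref{cor:conf}}\label{app:conf}

For sufficiency, apply Theorem~\ref{thm:upper} with $\delta=1/4$, $q=\Omega$ and $M=2k$. The centers of a grid of $N=\lceil4/\Omega\rceil^k$ equal cubes form an $\Omega/8$-net. Because $\alpha\le\Omega$, we have $\log(2NM/\alpha)=O_k(\log(1/\alpha))$, and the budget is as claimed.

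For necessity, take a procedure with budget $B$ and accept when its output is positive. The probes outside $W$ have known means and can be simulated from the seed, so \eqref{eq:key} applies with $L=1$. Each $\Psi$ has $\Omega_\Psi(1/4)=0$ and is accepted with probability at most $\alpha$. The baseline has $\Omega_\Phi(1/8)=\Omega$ and is accepted with probability at least $1-\alpha$. Hence $\alpha\ge(1-\alpha)e^{-\lambda B}$. As $1-\alpha\ge\sqrt\alpha$, this gives
\[
 B\ \ge\ \frac{\log(1/\alpha)}{2\lambda}=\frac{\Omega^{-(k+2)}\log(1/\alpha)}{128\cdot16^k},
\]
as required. \qed

\end{document}
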